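# A Phase Transition in the Capacity of Box Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Box embeddings are trained with two smoothing parameters, an intersection temperature and a volume temperature. We show that their ratio ρ controls what boxes can represent in low dimension, with a sharp transition at an explicit constant ρ\* ≈ 1.675. For ρ > ρ\*, every undirected graph with an r-dimensional vector embedding has a box embedding in dimension r + 3. For every ρ < ρ\*, and for hard boxes, an explicit family of n-node graphs with six-dimensional vector embeddings requires box dimension $n^{\Omega(1)}$. The dimension needed for this family therefore drops from polynomial to at most nine as the ratio crosses ρ\*. The obstruction requires reciprocal edges. On DAGs, r + 3 dimensions suffice at every positive ratio, and hard boxes need only a further term logarithmic in the depth.

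## 1 Introduction

Box embeddings [15] score an edge i → j by the fraction of the box of j that lies in the box of i. This score has flat regions, so in practice both the volume [10] and the intersection [4] are smoothed. Boratko et al. [3] made the two temperatures learnable, aiming to keep the inductive bias of boxes while matching the capacity of vectors. They proved that boxes represent every DAG, and compared boxes with vectors experimentally. In their experiments the advantage of boxes tends to shrink as reciprocity, the fraction of two-way edges, increases.

This leaves a basic question. If vectors represent a graph in low dimension, do boxes also do so, and does the answer depend on the temperatures? We answer it for the two extremes of reciprocity, DAGs and undirected graphs. Let r be the vector dimension, n the number of nodes and D the depth. Our bounds on the box dimension are as follows.

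| | Hard boxes | 0 < ρ < ρ\* | ρ > ρ\* |
|---|---|---|---|
| Undirected graphs | $n^{\Omega(1)}$ for a family with r ≤ 6 | $n^{\Omega(1)}$ for the same family | at most r + 3 |
| DAGs | at most r + 2⌈log₂ D⌉ + 3 | at most r + 3 | at most r + 3 |

The main result is the lower bound in the first row. It allows arbitrary real coordinates and any decision threshold, and it assumes no margin. Both phases occur among standard settings. The derivation of Gumbel boxes [4] gives ρ = 1, and the hyperparameter ranges in [3] allow ratios from 10⁻⁵ to 5.

## 2 Background

Graphs are finite and have no loops. An undirected graph is a directed graph in which every edge is reciprocated. The depth of a DAG is the number of nodes on its longest path.

**Vectors.** Let r(G) be the least r for which there are $u_i,v_i\in\mathbb R^r$ such that, for i ≠ j, the product $\langle u_i,v_j\rangle$ is positive if i → j and negative otherwise. This is the sign-rank of the adjacency matrix with the diagonal left free. A thresholded bilinear model of dimension k gives r(G) ≤ k + 1.

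**Boxes.** Node i receives the box $\prod_{t=1}^d[-p_{it},q_{it}]$, with side lengths $L_{it}=p_{it}+q_{it}$. Given an intersection temperature β and a volume temperature ν, put

$$\operatorname{min}_\beta(x,y)=-\beta\log(e^{-x/\beta}+e^{-y/\beta}),\qquad \operatorname{sp}_\nu(z)=\nu\log(1+e^{z/\nu}),$$

$$P(i\mid j)=\prod_{t=1}^d\frac{\operatorname{sp}_\nu\big(\operatorname{min}_\beta(p_{it},p_{jt})+\operatorname{min}_\beta(q_{it},q_{jt})\big)}{\operatorname{sp}_\nu(L_{jt})}.$$

This is the model of [3, 4] with temperatures shared by all nodes and coordinates. The additive constant in [4] can be absorbed into the endpoints [17]. *Hard boxes* use min and max(·, 0) instead.

An embedding *represents* G if there is a τ > 0 such that, for all i ≠ j, we have i → j exactly when P(i | j) > τ. Our constructions have positive side lengths, and our lower bound holds even if negative ones are allowed.

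Scaling all endpoints and both temperatures by a common factor preserves P. We therefore set ν = 1 and β = ρ. We write $\dim_\rho(G)$ and $\dim_{\rm hard}(G)$ for the least dimension of a representation. For every ρ > 0,

$$\dim_\rho(G)\le \dim_{\rm hard}(G). \tag{1}$$

Indeed, raise τ slightly in a hard representation so that all inequalities are strict. As the boxes are scaled up, the smoothed scores converge to the hard ones. Every undirected graph is an intersection graph of boxes [13], so both dimensions are finite for undirected graphs.

## 3 Representational Capacity

### 3.1 The Critical Ratio

Let $g(z)=\log\log(1+e^z)$ and define

$$h(z)=-\frac{g''(z)}{g'(z)}=\frac{1}{1+e^z}\left(\frac{e^z}{\log(1+e^z)}-1\right),\qquad \rho^*=\frac1{2\max_z h(z)} .$$

The function h is positive and tends to 0 at ±∞. Numerically its maximum is 0.2984, attained near z = 1.6, so ρ\* ≈ 1.675.

To see where this constant comes from, enlarge two identical intervals slightly. The smoothed intersection makes the two changes interact positively, and the concavity of g makes them interact negatively. The negative effect can win exactly when ρ > ρ\*. Translations always interact positively. Above ρ\*, one box coordinate thus supplies both a positive and a negative direction of an inner product.

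**Theorem 1.** *If ρ > ρ\*, every undirected graph G has $\dim_\rho(G)\le r(G)+3$.*

### 3.2 Below the Critical Ratio

Let $G_T$ be the undirected graph on $\{1,\dots,T\}^4$ in which (c, a, x, z) and (c′, a′, x′, z′) are adjacent when

$$c\ne c'\qquad\text{or}\qquad (a-a')(z-z')>(x-x')^2 .$$

It has n = T⁴ nodes. Adjacency is given by the sign of

$$3T^2(c-c')^2+(a-a')(z-z')-(x-x')^2-\tfrac12 .$$

This is a sum of four bilinear terms, a function of the first node and a function of the second. Hence $r(G_T)\le6$, and $\dim_\rho(G_T)\le9$ for all ρ > ρ\*.

**Theorem 2.** *There is an absolute constant c₀ > 0 such that, for every ρ ∈ (0, ρ\*) and all T sufficiently large in terms of ρ,*
$$\dim_{\rm hard}(G_T)\ \ge\ \dim_\rho(G_T)\ \ge\ n^{c_0}.$$

The local calculation of Section 3.1 does not suffice here, because dissimilar boxes can interact negatively at any temperature. The proof has three steps.

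1. A Fourier estimate finds a large complete multipartite subgraph whose edges all score barely above the threshold.
2. A rank argument finds two of its parts whose *self-scores* P(i | i) are also near the threshold. For ρ < ρ\*, a convexity inequality then forces all boxes in these two parts to be nearly equal.
3. Nearly equal boxes cannot represent a large complete bipartite graph, whatever the scales of their differences.

### 3.3 Directed Acyclic Graphs

For DAGs the upper bound holds on both sides of ρ\*.

**Theorem 3.** *Let G be a DAG of depth D. Then $\dim_\rho(G)\le r(G)+3$ for every ρ > 0, and $\dim_{\rm hard}(G)\le r(G)+2\lceil\log_2D\rceil+3$.*

Orienting an undirected graph acyclically increases r by at most one: number the nodes topologically and subtract $\Lambda^{i-j}$ from the score, with Λ large. So at ρ = 1, every acyclic orientation of $G_T$ embeds in ten dimensions, while $G_T$ itself needs polynomially many.

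## 4 Related Work

The closest result is that of Boratko et al. [3], who represent DAGs of maximum degree Δ in O((Δ + 2) log n) dimensions using boxicity. Boxes cannot represent one-way cycles [3, 15], which motivated binary code boxes [17]. Theorem 2 concerns graphs that boxes can represent. Lower bounds on boxicity do not imply it, since they only consider whether boxes intersect.

Sign-rank has been used to measure the capacity of vector embeddings of relations [2], retrieval tasks [16] and hierarchies [7].

Our lower bound adapts several earlier ideas. Hatami, Hosseini and Lovett [8] showed that matrices of constant sign-rank can have polynomially small discrepancy, which is the phenomenon behind step 1. Step 2 follows the approximate-rank method of Alon and Pudlák [1] for equilateral sets. Complete bipartite graphs are a standard obstacle to low-dimensional distance representations [5, 11], and step 3 ends with a robust form of Rankin's bound on pairwise obtuse vectors [12].

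## 5 Conclusion and Limitations

The temperatures of a box model determine whether it can match vectors on graphs with reciprocal edges. Our results concern exact representation and do not address training or numerical precision. The proof gives only c₀ = 10⁻⁵, which we have not optimized, so Theorem 2 is an asymptotic statement. We do not treat the single value ρ = ρ\*, node-dependent temperatures, or upper bounds for graphs that mix one-way and two-way edges.

## A The One-Dimensional Kernel

The function g is an increasing concave bijection of ℝ, and 0 < h < g′ ≤ 1. Consequently $|g''|\le (g')^2$, and 1/g′ is increasing, 1-Lipschitz and at least 1.

Put κ = 2ρ log 2 and $\psi_\rho(x)=\rho\log\cosh(x/2\rho)$. We have $\min-\kappa/2\le\operatorname{min}_\rho\le\min$. For intervals x = (p, q) and x′ = (p′, q′) of lengths L and L′, define K(x, x′) = g(Z), where

$$Z=\operatorname{min}_\rho(p,p')+\operatorname{min}_\rho(q,q')=\frac{L+L'}2-\kappa-\psi_\rho(p-p')-\psi_\rho(q-q'). \tag{2}$$

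The energy is

$$E(i,j)=-\log P(i\mid j)=\sum_t\big[g(L_{jt})-K(x_{it},x_{jt})\big].$$

Each summand is positive, and E(i, i) ≤ κd.

Let $\alpha=\partial Z/\partial p=e^{-(p-\operatorname{min}_\rho(p,p'))/\rho}$, and define ω = ∂Z/∂q likewise. The matrix of mixed derivatives $\partial_x\partial_{x'}K$ is

$$H(x,x')=\frac{g'(Z)}\rho\begin{pmatrix}\alpha(1-\alpha)&0\\0&\omega(1-\omega)\end{pmatrix}+g''(Z)\begin{pmatrix}\alpha\\ \omega\end{pmatrix}\begin{pmatrix}1-\alpha&1-\omega\end{pmatrix}. \tag{3}$$

At x = x′ we have α = ω = 1/2. The eigenvectors are then (1, −1) and (1, 1), with eigenvalues

$$\frac{g'(Z)}{4\rho}\qquad\text{and}\qquad\frac{g'(Z)}4\Big(\frac1\rho-2h(Z)\Big). \tag{4}$$

In the constructions, G is fixed and implicit constants may depend on it. We identify $\mathbb R^r$ isometrically with the zero-sum hyperplane of $\mathbb R^{r+1}$ and rescale. Thus the vectors witnessing r = r(G) have r + 1 entries, which lie in (−1/2, 1/2) and sum to zero.

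**Lemma 1.** *Fix ρ > 0, and let $f_i,e_i=O(\zeta)$ as ζ → 0. There are two box coordinates that together contribute $\mathrm{const}+f_i+e_j+O(\zeta^2)$ to log P(i | j).*

*Proof.* The ratio g′(z)/g′(z + κ) exceeds 1 and tends to 1 as z → ∞. Choose $z_1,z_2>0$ at which it differs. In coordinate t ∈ {1, 2}, set $p_{it}=q_{it}=(z_t+\kappa)/2+w_{it}$ with $w_{it}=O(\zeta)$. By (2), this coordinate contributes

$$\mathrm{const}+g'(z_t)w_{it}+\big(g'(z_t)-2g'(z_t+\kappa)\big)w_{jt}+O(\zeta^2).$$

The two pairs of coefficients are linearly independent, so we can solve for $(w_{i1},w_{i2})$ linearly in terms of $(f_i,e_i)$. □

## B Proof: Boxes Simulate Vectors Above the Critical Ratio

*Proof of Theorem 1.* Choose an interval x₀ of length L₀ such that L₀ − κ maximizes h. By (4), H₀ = H(x₀, x₀) has orthogonal eigenvectors $e_\pm$ with $e_\pm^\top H_0e_\pm=\pm1$. For t ≤ r + 1, set

$$x_{it}=x_0+\eta\,\xi_{it},\qquad \xi_{it}=\frac{u_{it}+v_{it}}{\sqrt2}\,e_++\frac{u_{it}-v_{it}}{\sqrt2}\,e_- .$$

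Expand log P(i | j) in η. The linear terms vanish because $\sum_t\xi_{it}=0$. The only quadratic term involving both nodes is $\eta^2\sum_t\xi_{it}^\top H_0\xi_{jt}$. Cancel the other quadratic terms using Lemma 1 with ζ = η². In r + 3 dimensions we obtain

$$\log P(i\mid j)=\mathrm{const}+\eta^2\big(\langle u_i,v_j\rangle+\langle u_j,v_i\rangle\big)+O(\eta^3).$$

Both inner products are positive on edges and negative on non-edges. Take log τ to be the constant and η sufficiently small. □

## C Proof: Polynomial Dimension Is Necessary Below the Critical Ratio

Fix ρ < ρ\*. In this appendix implicit constants depend only on ρ, and d is sufficiently large. Set

$$M=d^{170},\qquad m=2d^3,\qquad N=Mm,\qquad S=d^{4700},\qquad T=3S^3 .$$

We show that $G_T$ has no representation in dimension d. This implies Theorem 2 with c₀ = 10⁻⁵, by (1) and two observations. A representation of smaller dimension can be padded with constant coordinates, and $G_T$ is an induced subgraph of $G_{T'}$ for T′ ≥ T.

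Suppose a representation exists, and put C = −log τ > 0. Distinct nodes i, j are adjacent exactly when E(i, j) < C.

### C.1 Bounded Coordinates

In each of the d coordinates, choose a node minimizing p and a node minimizing q, and call the minima p\* and q\*. Since T > 2d, some value of the label c is used by none of these nodes. From now on we consider only nodes with that label, and write them as (a, x, z). They are adjacent to all the chosen minimizers.

In each coordinate, reparametrize intervals by X = g(p + q\*) and Y = g(p\* + q).

**Lemma 2.** *In each coordinate, the points $(X_i,Y_i)$ lie in a square of side 3C on which g(L) and K are O(1)-Lipschitz in each variable.*

*Proof.* Let o be the minimizer of q. The energies between o and i are below C in both directions, and hence so is each of their summands. This gives $|g(L_i)-g(L_o)|<C$ and

$$g(L_i)-C<K(x_o,x_i)\le X_i\le g(L_i).$$

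So the $X_i$ lie in an interval of length 3C, and likewise the $Y_i$. Take the square with lower left corner $(\min X_i,\min Y_i)$. On it, p ≥ p\* and q ≥ q\*.

Since (log g′)′ = −h > −1/(2ρ), the formula for α gives

$$0\le\frac{\partial K}{\partial p}=g'(Z)\,\alpha\le g'\big(p+\operatorname{min}_\rho(q,q')\big)\le g'(p+q^*-\kappa/2)\le\sqrt2\,\frac{dX}{dp}.$$

Also g′(p + q) ≤ dX/dp. The other variables are symmetric. □

### C.2 Edges Near the Threshold

**Lemma 3.** *There is an induced complete M-partite subgraph with parts of size m in which every edge satisfies, in both directions,*
$$0<C-E(i,j)\le d^{-104}C .$$

*Proof.* Divide {1, …, N} into M consecutive blocks of size m, and let π be the permutation that reverses each block. Choose w uniformly from $Q=[S^3,2S^3]^2$ and, independently, s uniformly from [0, S]. For a ≤ N and each sign, define the node

$$i_a^\pm=\Big(a,\ \big\lfloor w+a\,(s,s^2)\pm(0,4S\pi(a))\big\rfloor\Big).$$

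Consider $i_a^\pm$ and $i_b^\pm$ with the same sign and a ≠ b. Before rounding, the expression $(a-a')(z-z')-(x-x')^2$ for this pair equals

$$\pm4S\,(b-a)\big(\pi(b)-\pi(a)\big).$$

Rounding changes it by less than (2S + 1)|b − a| + 1 ≤ 4S|b − a|, so its sign is preserved. The nodes $i_a^+$ therefore induce a complete M-partite graph whose parts are the blocks, and the nodes $i_a^-$ induce its complement.

We claim that for a ≠ b and any sets A, B of nodes,

$$\big|\Pr[i_a^+\in A,\ i_b^+\in B]-\Pr[i_a^-\in A,\ i_b^-\in B]\big|=O\big(\sqrt{N/S}\big). \tag{5}$$

Identify the nodes of A with first entry a, and those of B with first entry b, with unions of unit squares in the plane. These sets have area O(S⁶). For fixed s, the unrounded position of $i_a^\pm$ is uniform on a translate of Q by a vector of length O(NS²). So, up to an error O(N/S), the two probabilities are $S^{-6}\langle 1_{A\cap Q},\mathcal T_\pm1_B\rangle$, where

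$$\mathcal T_\pm f(y)=\mathbb E_s\,f\big(y+(b-a)(s,s^2)\pm(0,\theta)\big),\qquad \theta=4S(\pi(b)-\pi(a)).$$

Van der Corput's lemma [14] gives $\big|\int_0^1e^{\mathrm i(\lambda_1y+\lambda_2y^2)}dy\big|=O(|\lambda_2|^{-1/2})$, uniformly in λ₁. The Fourier multiplier of $\mathcal T_+-\mathcal T_-$ at frequency ξ therefore has modulus

$$O\left(\frac{\min(|\theta\xi_2|,1)}{S\sqrt{|\xi_2|}}\right)=O\big(\sqrt{|\theta|}/S\big)=O\big(\sqrt{N/S}\big).$$

Plancherel's theorem now gives (5).

Divide each square from Lemma 2 into a k × k grid, with $k=\lceil(S/N)^{1/10}\rceil$. Up to an error O(C/k), each summand of E(i, j) is a constant plus a combination of k⁴ indicators $1_A(i)1_B(j)$ with coefficients O(C). For a and b in different blocks we have $E(i_a^-,i_b^-)\ge C$, so

$$\mathbb E\big[C-E(i_a^+,i_b^+)\big]\le\mathbb E\big[E(i_a^-,i_b^-)-E(i_a^+,i_b^+)\big]=O\big(dC(N/S)^{1/10}\big).$$

The random variables on the left are positive. Their sum over all such ordered pairs has expectation $O(N^2dC(N/S)^{1/10})=O(d^{-105}C)$. Some outcome therefore has sum at most $d^{-104}C$. □

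### C.3 Self-Energies Near the Threshold

**Lemma 4.** *In two of the parts from Lemma 3, every node satisfies $|C-E(i,i)|=O(d^{-19})\,C$.*

*Proof.* From each part select a node maximizing |C − E(i, i)|. These M nodes form a clique. Put k = d⁸⁴. We first show that in each coordinate the M × M matrix $K(x_i,x_j)$ is within Frobenius distance $O(CMk^{-5/4})$ of a matrix of rank at most 4k².

Divide the square into k × k cells of side η = 3C/k. Call a cell *heavy* if it contains more than $Mk^{-3/2}$ selected nodes, and *light* otherwise. Subdivide each heavy cell into $k^{1/4}\times k^{1/4}$ cells. This leaves at most 2k² cells. Let $x_i^\circ$ be the lower left corner of the resulting cell of i, and put

$$F_i=K(x_i,\cdot)-K(x_i^\circ,\cdot),\qquad R_{ij}=F_i(x_j)-F_i(x_j^\circ).$$

Then $K(x_i,x_j)-R_{ij}=K(x_i^\circ,x_j)+F_i(x_j^\circ)$, which has rank at most 4k².

If j lies in a heavy cell, Lemma 2 gives $|R_{ij}|=O(\eta k^{-1/4})$.

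For light cells, observe that the diagonal entries of (3) are positive, since h < 1/ρ, and the off-diagonal entries are negative. Moving from $x_i^\circ$ to $x_i$ one variable at a time thus writes $F_i$ as a sum of two functions, each bounded by O(η), increasing in one variable and decreasing in the other. The oscillation of such a function on a cell is the difference of its values at two opposite corners. These differences telescope along each of the 2k − 1 antidiagonals of the grid. So the oscillations of $F_i$ on the original cells are each O(η) and sum to O(kη). Combining the two cases,

$$\sum_jR_{ij}^2\le M\cdot O(\eta^2k^{-1/2})+Mk^{-3/2}\cdot O(k\eta^2)=O(MC^2k^{-5/2}),$$

which is the claimed approximation.

Now sum over the coordinates. The matrix with entries C − E(i, j) is within Frobenius distance $O(CMd^{-104})$ of a matrix of rank at most 4dk² + 1 ≤ M/2 − 1. By Lemma 3, the same holds for its diagonal part.

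Let δC be the second smallest absolute value on that diagonal. The Eckart–Young theorem [6] says that the squared Frobenius distance to the matrices of rank at most j is the sum of the squared singular values beyond the j largest. Hence $\delta C\sqrt{M/2}=O(CMd^{-104})$, and $\delta=O(d^{-19})$. □

Call these two parts A and B. Since E(i, i) ≤ κd, Lemma 4 implies C = O(d). Define

$$\Delta(x,x')=K(x,x)+K(x',x')-2K(x,x').$$

For a ∈ A and b ∈ B,

$$\sum_t\Delta(x_{at},x_{bt})=E(a,b)+E(b,a)-E(a,a)-E(b,b)=O(d^{-18}). \tag{6}$$

### C.4 The Boxes Are Nearly Equal

**Lemma 5.** *We always have Δ(x, x′) ≥ 0. If Δ(x, x′) ≤ δ ≤ 1, then $w=|p-p'|+|q-q'|$ satisfies $w=O(\sqrt\delta)/g'(L)$.*

*Proof.* Put z = L − κ, z′ = L′ − κ and γ = g′(Z), so that Δ = g(z) + g(z′) − 2g(Z). Convexity of softplus gives

$$g(Z+y)-g(Z)\ge\log(1+\gamma y)\qquad(y\ge0). \tag{7}$$

The function $y\mapsto g(-2\rho^*\log y)$ has second derivative $2\rho^*g'\cdot(1-2\rho^*h)/y^2\ge0$. Apply midpoint convexity at $e^{-z/2\rho^*}$ and $e^{-z'/2\rho^*}$, and then use convexity of $\psi_{\rho^*}$ and (2):

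$$\frac{g(z)+g(z')}2\ge g\Big(\frac{z+z'}2-2\psi_{\rho^*}\Big(\frac{z-z'}2\Big)\Big)\ge g\big(Z+\Psi(p-p')+\Psi(q-q')\big).$$

Here $\Psi=\psi_\rho-\psi_{\rho^*}$. This function is even, vanishes at 0, and has derivative $\frac12[\tanh(y/2\rho)-\tanh(y/2\rho^*)]$. Since ρ < ρ\*, we get Ψ(y) = Ω(min(y², 1)). By (7), it follows that Δ ≥ 0, and that γ min(w², 1) = O(δ) when Δ ≤ δ.

If w ≤ 2κ + 1, then (γw)² ≤ γw² = O(δ). Otherwise γ = O(δ). In that case (2) gives max(z, z′) ≥ Z + w/2 − κ, and also min(z, z′) ≥ Z − κ. Since g′(Z − κ) ≤ 2γ, inequality (7) yields

$$\delta\ge\log\big(1+\gamma(w/2-\kappa)\big)-2\kappa\gamma,$$

so γw = O(δ). In both cases $\gamma w=O(\sqrt\delta)$. Finally, γ ≥ g′(L) because Z ≤ L. □

Put ε = d⁻⁴ and fix a reference node in A. In each coordinate let ℓ = 1/g′(L), where L is the side length of the reference node.

Every node of A ∪ B is within two edges of the reference node. By (6), Lemma 5 and the Lipschitz property of 1/g′, its endpoints differ from the reference endpoints by $O(d^{-9})\ell$. In particular they differ by at most

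$$W=\varepsilon^2\ell. \tag{8}$$

Both ℓ and W depend on the coordinate.

### C.5 Nearly Equal Boxes Cannot Represent a Large Biclique

Put k = d³, so that |A| = |B| = 2k. Take distinct $a_1,\dots,a_k\in A$ and distinct $b_1,\dots,b_k\in B$, to be specified below. For i ≠ j,

$$\Gamma_{ij}:=E(a_i,b_j)+E(b_i,a_j)-E(a_i,a_j)-E(b_i,b_j)<0. \tag{9}$$

In a given coordinate write $\xi_i=x_{b_i}-x_{a_i}$. The terms g(L) cancel in (9), so this coordinate contributes

$$\int_0^1\!\!\int_0^1\xi_i^\top H(x_{a_i}+\sigma\xi_i,\ x_{a_j}+\sigma'\xi_j)\,\xi_j\,d\sigma\,d\sigma' \tag{10}$$

to $\Gamma_{ij}$. We will bound $\Gamma_{ij}$ below, up to a small error, by inner products of vectors that lie close to a low-dimensional subspace.

**Short coordinates.** Call a coordinate *short* if ℓ ≤ 1/ε, so that W ≤ ε. Let H₀ be the value of H with both arguments equal to the reference interval. By (4) and ρ < ρ\*, it is positive definite with condition number O(1). The functions α, ω, log g′ and h are O(1)-Lipschitz, so $H=H_0+O(\varepsilon\|H_0\|)$ throughout (10). Thus (10) equals

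$$\langle H_0^{1/2}\xi_i,H_0^{1/2}\xi_j\rangle+O(\varepsilon)\,\|H_0^{1/2}\xi_i\|\,\|H_0^{1/2}\xi_j\|. \tag{11}$$

**Long coordinates.** In the remaining coordinates, (1 + W)/ℓ ≤ 2ε. Since 1/g′ is 1-Lipschitz, we have g′(Z) = (1 + O(ε))/ℓ and g″(Z) = O(ℓ⁻²) throughout (10).

Let $\varphi(y)=1/(4\rho\cosh^2(y/2\rho))$, so that α(1 − α)/ρ = φ(p − p′). This is the logistic density. Its Fourier transform πρλ/sinh(πρλ) lies in (0, 1] [9]. Hence

$$\langle f,f'\rangle_\varphi=\iint f(y)f'(y')\,\varphi(y-y')\,dy\,dy'$$

is an inner product with $\|f\|_\varphi\le\|f\|_2$. Positivity, exponential decay, and φ(y) = φ(0) + O(y²) give three estimates.

- **(a)** If intervals I ⊆ I′ share an endpoint, then $\langle1_I,1_{I'}\rangle_\varphi=\Theta(|I|\min(|I'|,1))$.
- **(b)** If I and I′ are at distance at least λ, then $\langle1_I,1_{I'}\rangle_\varphi=O(e^{-\lambda/\rho})\min(|I|,1)\min(|I'|,1)$.
- **(c)** If f has integral zero and is supported on an interval of length w, then $\|f\|_\varphi=O(w)\|f\|_1$.

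Call the variables p and q of a long coordinate its two *axes*. On each axis, let $\chi_i$ be the indicator of the segment from the value of $a_i$ to the value of $b_i$, signed by its direction. Each diagonal entry of the first term in (3) gives an integrand of constant sign. So (10) equals

$$\sum_{\text{two axes}}\frac{1+O(\varepsilon)}\ell\langle\chi_i,\chi_j\rangle_\varphi+O\big(\ell^{-2}\|\xi_i\|\|\xi_j\|\big). \tag{12}$$

**Choosing the nodes.** Define the squared distance between two nodes of A ∪ B as the sum of the following terms:

- $\|H_0^{1/2}(x-x')\|^2$ for each short coordinate;
- $\|1_I\|_\varphi^2/\ell$ for each axis, where I is the segment between their values.

This is a Hilbert-space pseudometric. Among all k-subsets of A and all k-subsets of B, choose one of least diameter s. By symmetry, assume it is $\{a_1,\dots,a_k\}\subseteq A$.

By minimality, fewer than k nodes of B lie at distance less than s/2 from any given $a_i$. We can therefore choose distinct $b_i$ with $\operatorname{dist}(a_i,b_i)\ge s/2$.

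**The vectors.** By (a), the values of $a_1,\dots,a_k$ on an axis span an interval of length O(1 + ℓs²). Extend it on both sides by ℓs² + λ, where λ = 1 + ρ log(1/ε), and call the result the *window*.

Let $\chi_i^\circ$ be the restriction of $\chi_i$ to the window. Let $o_i^+$ and $o_i^-$ be the lengths of the parts of its segment to the right and to the left of the window. Let $y_i$ be the direct sum of $H_0^{1/2}\xi_i$ over the short coordinates and of

$$\ell^{-1/2}\left(\chi_i^\circ,\ \frac{c_1o_i^+}{\sqrt{1+W}},\ \frac{c_1o_i^-}{\sqrt{1+W}}\right) \tag{13}$$

over the axes. The first component carries the inner product $\langle\cdot,\cdot\rangle_\varphi$, and c₁ > 0 is a small constant. We claim that

$$\Gamma_{ij}\ge\langle y_i,y_j\rangle-O(\varepsilon)\|y_i\|\|y_j\|. \tag{14}$$

By Cauchy–Schwarz it suffices to check this in each coordinate. Short coordinates are covered by (11). For a long coordinate we check the terms of (12).

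*Two segments with the same direction.* The integrand of $\langle\chi_i,\chi_j\rangle_\varphi$ is nonnegative. Their parts outside the window have length at most 2W and, if both are nonempty, share an endpoint. By (a), for small enough c₁,

$$\langle\chi_i,\chi_j\rangle_\varphi\ge\langle\chi_i^\circ,\chi_j^\circ\rangle_\varphi+c_1^2\,\frac{o_i^+o_j^++o_i^-o_j^-}{1+W}.$$

*Two segments with opposite directions.* The last two components of (13) contribute zero to the inner product. The outside part of either segment is at distance at least λ from the whole of the other. Also $\|\chi_i^\circ\|_\varphi=\Omega(\min(\|\chi_i\|_1,1))$, because a segment that leaves the window has length at least 1 inside it. By (b),

$$\langle\chi_i,\chi_j\rangle_\varphi=\langle\chi_i^\circ,\chi_j^\circ\rangle_\varphi+O(\varepsilon)\|\chi_i^\circ\|_\varphi\|\chi_j^\circ\|_\varphi .$$

*The remainder in (12).* By (a), the squared norm of (13) is $\Omega\big(\|\chi_i\|_1^2/(\ell(1+W))\big)$. Hence $\|\xi_i\|/\ell$ is $O(\sqrt\varepsilon)$ times the norm of this coordinate's part of $y_i$.

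These three estimates prove (14). Together with (9), they show that every $y_i$ is nonzero and that the unit vectors $\hat y_i=y_i/\|y_i\|$ satisfy

$$\langle\hat y_i,\hat y_j\rangle\le O(\varepsilon)\le 1/k\qquad(i\ne j). \tag{15}$$

**A nearby subspace.** We have $\|y_i\|=\Omega(s)$. Indeed, if no segment of i leaves its window, then $\|y_i\|=\operatorname{dist}(a_i,b_i)$. Otherwise some $\chi_i^\circ$ has support of length at least ℓs² + 1, and (a) applies.

Divide each window into $J=\lceil d^{3/2}\rceil$ equal bins, of width w = O(ℓs² + λ)/J. Replace each $\chi_i^\circ$ by its averages on the bins. The modified vectors lie in a common subspace U of dimension $O(dJ)=O(d^{5/2})$. On each axis, $y_i$ changes in at most two bins.

- If ℓs² ≥ λ, the squared norm of the change is O(w/ℓ) = O(s²/J).
- Otherwise w = O(λ/J) ≤ 1. By (c) and (a), the change has norm $O(w)\,\ell^{-1/2}\|\chi_i^\circ\|_\varphi$.

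The total squared change is $O(d/J+\lambda^2/J^2)\|y_i\|^2\le\|y_i\|^2/2$. So each $\hat y_i$ has squared projection at least 1/2 onto U.

**The contradiction.** Let Σ be the Gram matrix of the $\hat y_i$. By (15), $\Sigma=I+\mathbf 1\mathbf 1^\top/k-F$ for an entrywise nonnegative matrix F. For a unit vector f, let |f| denote its entrywise absolute value. Since Σ is positive semidefinite, $|f|^\top F|f|\le2$. Therefore

$$f^\top\Sigma f\le2+|f|^\top F|f|\le4 .$$

It follows that $\sum_i\langle\hat y_i,e\rangle^2\le4$ for every unit vector e. Summing over an orthonormal basis of U gives

$$d^3/2=k/2\le4\dim U=O(d^{5/2}).$$

This is false for large d, which proves Theorem 2. □

## D Proof: Boxes Simulate Vectors on DAGs

*Proof of Theorem 3.* **Positive temperatures.** Number the nodes 1, …, n topologically. For t ≤ r + 1, put $b_{jt}=j+v_{jt}$, which is positive and strictly increasing in j. Set

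$$p_{jt}=\frac1{\eta^2b_{jt}},\qquad q_{jt}=\eta\,u_{jt}.$$

For i < j, the value $\operatorname{min}_\rho(p_{it},p_{jt})$ is exponentially close to $p_{jt}$ as η → 0. Thus

$$Z-L_{jt}=-\kappa/2+\eta(u_{it}-u_{jt})/2+O(\eta^2),$$

and $g'=\eta^2b_{jt}+O(\eta^4)$ between Z and $L_{jt}$. Since $\sum_tu_{it}=0$, these coordinates contribute

$$e_j+\tfrac12\eta^3\langle u_i,v_j\rangle+O(\eta^4)$$

to log P(i | j), where $e_j=O(\eta^2)$ depends only on j. For i > j, their contribution tends to $\sum_t\log(b_{jt}/b_{it})<0$. Cancel $e_j$ using Lemma 1 with ζ = η², and let log τ be the constant in that lemma. For small η this represents G.

**Hard boxes.** Let $c_i\in\{0,\dots,D-1\}$ be the number of edges on a longest path ending at i. Call (i, j) *forward* if $c_i<c_j$. Every edge is forward. We use three groups of coordinates.

*Inner products.* Put k = r + 1. For t ≤ k, set

$$q_{it}=\tfrac12+\eta(c_i+u_{it}),\qquad p_{it}=\tfrac12-\eta(c_i+v_{it}).$$

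A forward pair has overlap $q_{it}+p_{jt}$. Expanding the logarithm, these coordinates contribute

$$A_i+B_j+\eta^2\big(kc_ic_j+\langle u_i,v_j\rangle\big)+O(\eta^3), \tag{16}$$

where $A_i=\eta kc_i+O(\eta^2)$ depends only on i, and $B_j=-\eta kc_j+O(\eta^2)$ only on j.

*Cancellation.* Given positive numbers $\mu_i,\mu_i'$, we construct ⌈log₂ D⌉ coordinates that multiply the score of every forward pair by $\varepsilon(\mu_i+\mu_j')(1+O(\varepsilon))$ as ε → 0.

Use one coordinate for each binary digit of $c_i$, and let $\pi_i$ be the integer formed by the more significant digits. Set $(p_i,q_i)=\varepsilon^{2\pi_i}(1,\varepsilon\mu_i)$ if the digit is 0, and $\varepsilon^{2\pi_i}(\varepsilon\mu_i',1)$ if it is 1. For a forward pair and small ε:

- each digit before the first disagreement gives the factor 1 − O(ε);
- the first disagreement gives $\varepsilon(\mu_i+\mu_j')/(1+\varepsilon\mu_j')$;
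- each later digit gives 1, since $\pi_i<\pi_j$ and the interval of j lies inside that of i.

Apply this construction twice, once for each sign, with $\mu_i=e^{x_i^\pm}-\frac12$ and $\mu_j'=e^{y_j^\pm}-\frac12$, where

$$x_i^\pm=-A_i/2\pm\eta\lambda c_i,\qquad y_j^\pm=-B_j/2\pm\eta\lambda c_j,\qquad 2\lambda^2=k+k^2/2 .$$

We have $\log(e^x+e^y-1)=x+y-xy+O(|x|^3+|y|^3)$. The two copies therefore contribute

$$2\log\varepsilon-A_i-B_j-\eta^2kc_ic_j+O(\eta^3+\varepsilon).$$

Take ε = η³ and τ = ε². Adding (16), every forward pair satisfies

$$\log P(i\mid j)=\log\tau+\eta^2\langle u_i,v_j\rangle+O(\eta^3).$$

*Other pairs.* Take two orderings of the nodes by increasing $c_i$ that break ties in opposite ways. For each, add a coordinate in which the node in position l has the interval $[0,\varepsilon^{3l}]$. Forward pairs are unaffected. Every other pair of distinct nodes receives a factor of at most ε³ < τ.

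For small η this represents G in dimension (r + 1) + 2⌈log₂ D⌉ + 2. □
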